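# A square-root rate of approximation for the Two-Stage Knapsack problem

Claude

*Autonomous unpublished manuscript*

*Key words:* two-stage stochastic knapsack, sum-of-squares hierarchy, integrality gap, approximation scheme, fine-grained reduction

## 1 Introduction and Mathematical Formulation

In the Two-Stage Knapsack problem, items are selected before their weights are known, and a selected item $i$ earns $r_i$. One of $K$ listed scenarios then occurs. Scenario $k$ has probability $p^k$ and weights $\chi_i^k\ge0$. Further items may now be added for a reward $\bar r_i$, and selected items may be removed for a penalty $d_i$, where $0<\bar r_i<r_i<d_i$. The final load must not exceed the capacity $c$.

Write $o_i=d_i-r_i$. With binary variables $x_i$ (selected), $y_i^k$ (kept) and $z_i^k$ (added), the problem reads

$$
\begin{aligned}
(TSKP)\quad \max\ & \sum_{k}p^k\sum_i\big(d_iy_i^k+\bar r_iz_i^k\big)-\sum_i o_ix_i &&\text{(1a)}\\
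\text{s.t. }& 0\le y_i^k\le x_i,\quad 0\le z_i^k\le 1-x_i\quad\forall\, i,k, &&\text{(1b)}\\
&\sum_i\chi_i^k(y_i^k+z_i^k)\le c\quad\forall\, k. &&\text{(1c)}
\end{aligned}
$$

For a first-stage set $X$, let $G_k(X)$ be the best value of the inner sum in scenario $k$, and put $\mathrm{val}(X)=\sum_kp^kG_k(X)-o(X)$. The encoding length is $N$. We assume that the optimum $OPT$ is positive, as otherwise no item ever fits.

Our bounds depend on the prices through

$$\Lambda=\max_i\frac{d_i(d_i-\bar r_i)}{\bar r_i(d_i-r_i)}>1 .$$

Every optimal solution satisfies

$$\sum_i d_ix_i\le\Lambda\cdot OPT. \tag{2}$$

Indeed, a selected item that is kept with probability $q$ contributes $qd_i-o_i$. This is at least $q\bar r_i$, since the item could be postponed to the second stage. Hence $q\ge o_i/(d_i-\bar r_i)$, and the contribution is at least $d_i/\Lambda$. The other items contribute non-negative amounts.

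An *$(\alpha,\beta)$-instance* has $r_i=1$, $\bar r_i=\alpha$ and $d_i=\beta$ for all $i$, so that $\Lambda=\frac{\beta(\beta-\alpha)}{\alpha(\beta-1)}$.

A *pseudo-expectation of degree $t$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $t$, taken modulo $u^2=u$ for each variable $u$. It must satisfy $\tilde{\mathbb E}[1]=1$, and $\tilde{\mathbb E}[q^2g_1\cdots g_j]\ge0$ whenever $g_1,\dots,g_j$ are slacks of (1b), (1c) or (2) and $2\deg q+j\le t$. The sum-of-squares bound $SOS_t$ is the largest pseudo-expectation of (1a). It is at least as tight as the Sherali–Adams and Lasserre bounds of the same degree.

The approximability of the $TSKP$ was first studied by Kosuch [9]. She excluded ratio $K^{-1/2+\epsilon}$ unless $\mathcal P=\mathcal{NP}$. She obtained the ratios $\min_i\bar r_i/r_i$ and $1/n$ for $n$ items, and ratio $\frac12-\epsilon$ when $K$ is fixed and removal is forbidden. These results leave open what high accuracy costs when the prices are fixed and the scenarios are many.

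For deterministic knapsack problems, degree or exponent linear in $1/\epsilon$ is enough. The Lasserre gap of the ordinary knapsack problem is $1+O(1/t)$ [8]. With $K$ constraints there are approximation schemes of exponent $O(K/\epsilon)$; see [4, 6] for recent algorithms and conditional lower bounds.

We show that with recourse the dependence is quadratic.

* The worst ratio $SOS_t/OPT$ over $(\alpha,\beta)$-instances is $1+\Theta(\sqrt{\Lambda/t})$, with absolute constants, whenever $\alpha\le\frac12$ and $t\ge1600\Lambda$ (Theorem 2.1 and Proposition 2.3). No complexity assumption is used. For larger $\alpha$, the lower bound on the excess over 1 loses a factor $1-\alpha$.
* Ratio $1-\epsilon$ can be reached in time $N^{O(\Lambda/\epsilon^2)}$ for any $K$ (Proposition 2.4). For small $\epsilon/(1-\alpha)$, reaching it is as hard as a constant-gap constraint satisfaction problem with $\Omega((1-\alpha)^2\Lambda/\epsilon^2)$ variables over large domains (Theorem 2.2). If that problem needs an exponent linear in its number of variables, our exponent has the optimal order for $\alpha\le\frac12$.

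Note that $\Lambda$ diverges when penalties approach the rewards, as well as when they grow. As permitted in [9], our hard instances contain items that exceed the capacity in some scenarios.

The closest lower bounds we know are those for $s$-fold coverage [2, 3], with a gap of order $1/\sqrt s$, and for discrepancy [5]. In [2, 3], $s$ is fixed and the number of chosen sets grows. Here the same gap must arise from only $O(\Lambda s)$ chosen items. Our source problem uses the rectangular constraints of [6]. The upper bounds use the decomposition idea of [8], rounding by conditioning as in [1], and the double sample of [11].

## 2 (Non)-Approximation results

**Theorem 2.1** *There is an absolute constant $\kappa>0$ such that, for all rational $0<\alpha<1<\beta$ and every integer $t\ge\Lambda$, some $(\alpha,\beta)$-instance has*

$$SOS_t\ge\Big(1+\kappa(1-\alpha)\sqrt{\Lambda/t}\Big)\,OPT .$$

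**Proof:** An *agreement instance* has an even number $m_0$ of variables $u$, disjoint non-empty finite label sets $\Sigma_u$, and a non-empty list of at most $m_0$ perfect matchings on the variables. Each edge $e=uv$ of each matching carries a map $f_e:\Sigma_u\cup\Sigma_v\to\{0,1\}^\ell$. A labelling $(a_u)$ satisfies $e$ if $f_e(a_u)=f_e(a_v)$. The instance is *$\gamma$-far* if every labelling violates at least a $\gamma$-fraction of the edges, counted with multiplicity.

*Step 1: the knapsack instance.* Take an agreement instance with $m_0\ge\Lambda$. Put

$$\theta=\frac{\beta-1}{\beta-\alpha},\qquad W=\max\Big\{1,\Big\lfloor\frac{\beta}{2\alpha}\Big\rfloor\Big\},\qquad s=\Big\lceil\frac{2m_0}{\Lambda}\Big\rceil ,$$

and let $m$ be the least even integer that is at least $(W+2)s/\theta$. Then $\Lambda=\beta/(\alpha\theta)$ and

$$\frac{\beta}{2\alpha}-1\le W\le\frac\beta\alpha,\qquad \beta-\alpha W\ge\frac{\beta-\alpha}2,\qquad m\le\frac{(W+4)s}{\theta},\qquad s\le\frac{3m_0}\Lambda . \tag{3}$$

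Consequently $m_0\le m\le15m_0$. Add $m-m_0$ variables with one label each, and extend every matching by edges that are always satisfied. A $\gamma$-far instance becomes $\gamma/15$-far.

The items are the labels, and the capacity is $c=2Ws$. Since $Ws<\theta m<m$, there is a $p\in(0,1)$ with

$$pWs+(1-p)m=\theta m. \tag{4}$$

With probability $1-p$, all weights equal $c/m$. With probability $p$, a *test scenario* is drawn as follows.

1. Toss a fair coin. On heads, take a uniformly random perfect matching of all $m$ variables and put $\sigma_e\equiv1$ on its edges. On tails, take a uniformly random matching from the list and a uniform $\xi\in\{0,1\}^\ell$, and put $\sigma_e(a)=(-1)^{\langle\xi,f_e(a)\rangle}$.
2. Choose $s$ edges of the matching uniformly, with an independent uniform sign $b_e$ for each. For a chosen edge $e=uv$ with $u<v$, give weight $W$ to the labels $a\in\Sigma_u$ with $\sigma_e(a)=b_e$ and to the labels $a\in\Sigma_v$ with $\sigma_e(a)=-b_e$.
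3. Choose $Ws$ of the other $m-2s$ variables uniformly, and give all their labels weight 1.

All remaining items get weight $c+1$. Items of weight at most $c$ are called *available*.

If $X$ is a satisfying labelling, then in every test scenario it has $s$ items of weight $W$ and $Ws$ items of weight 1. Its available items therefore weigh exactly $c$ in all scenarios. By (4), keeping them gives the value

$$V=\beta\big(p(W+1)s+(1-p)m\big)-(\beta-1)m=p\beta s+\alpha\theta m\le6\beta s. \tag{5}$$

Also, $\mathrm{val}(\emptyset)\ge\alpha(pWs+(1-p)m)=\alpha\theta m$. Hence, for every agreement instance,

$$\beta m\le\Lambda\cdot OPT. \tag{6}$$

*Step 2: a fluctuating load costs value.* Let $X$ be any set of items, and put $n_u=|X\cap\Sigma_u|$ and $\bar n=|X|/m$. In a test scenario, let $X$ have $A$ available items, of total weight $\omega$. Expectations in Steps 2 and 3 are over test scenarios. Each item has weight 1 with probability $Ws/m$ through rule 3, and weight $W$ with probability $s/m$ through rule 2. Thus $\mathbb EA=(W+1)s\bar n$ and $\mathbb E\omega=c\bar n$. Define

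$$\Delta(X)=\frac{\mathbb E|\omega-c|}{W\sqrt s}.$$

Charge a price $\mu\in\{\alpha,\beta/W\}$ per unit of weight. Every available item of $X$ then has non-negative net value, and every available item outside $X$ has non-positive net value. So $G_k(X)\le\beta A+\mu(c-\omega)$. The smaller of these two bounds is

$$\beta A+\tfrac12\big(\alpha+\tfrac\beta W\big)(c-\omega)-\tfrac12\big(\tfrac\beta W-\alpha\big)|c-\omega| ,$$

whose expectation is

$$\beta s+Ws\big(\alpha+(\beta-\alpha)\bar n\big)-\tfrac12(\beta-\alpha W)\sqrt s\,\Delta(X).$$

In the remaining scenario, $G_k(X)\le m(\alpha+(\beta-\alpha)\bar n)$. By (4), the terms containing $\bar n$ cancel against $o(X)=(\beta-1)m\bar n$. Therefore

$$\mathrm{val}(X)\le V-\tfrac p2(\beta-\alpha W)\sqrt s\,\Delta(X).$$

From (3) and $1-\theta\le1/\beta$ we get $1-Ws/m\le1-\theta+4/(W+4)\le9/\beta$. Hence

$$p(\beta-\alpha)=\frac{1-\alpha}{1-Ws/m}\ge\frac{(1-\alpha)\beta}9 .$$

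Together with (3) and (5), this yields

$$\mathrm{val}(X)\le\Big(1-\frac{(1-\alpha)\Delta(X)}{216\sqrt s}\Big)V. \tag{7}$$

*Step 3: a steady load gives a good labelling.* Write $\Delta=\Delta(X)$. Jensen's inequality gives $|\bar n-1|\le\Delta/2$. For a chosen edge $e=uv$, put

$$\zeta_e=\sum_{a\in X\cap\Sigma_u}\sigma_e(a)-\sum_{a\in X\cap\Sigma_v}\sigma_e(a).$$

Condition on everything except the signs. Then $\omega-c$ is a constant plus the symmetric variable $\frac W2\sum_eb_e\zeta_e$. By symmetry and Khintchine's inequality, its mean absolute value is at least

$$\frac{W}{2\sqrt3}\Big(\sum_e\zeta_e^2\Big)^{1/2}\ge\frac W{2\sqrt{3s}}\sum_e|\zeta_e| .$$

So $\mathbb E|\zeta_e|\le4\Delta$ for a uniformly random edge of the drawn matching. Given either outcome of the coin, this mean is at most $8\Delta$.

On heads, $\zeta_e=n_u-n_v$ for a uniformly random pair of distinct variables. The average of $|n_u-\bar n|$ is thus at most $8\Delta$. Hence at most a $9\Delta$-fraction of the variables have $n_u\ne1$. Label these arbitrarily, and give every other variable its unique label in $X$.

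At most an $18\Delta$-fraction of the listed edges meet a variable with $n_u\ne1$. Every other violated edge has $\mathbb E_\xi|\zeta_e|=1$, so by the bound for tails these form at most an $8\Delta$-fraction. If the original instance is $\gamma$-far, then $26\Delta\ge\gamma/15$, that is,

$$\Delta(X)\ge\gamma/390\quad\text{for every }X. \tag{8}$$

*Step 4: from Boolean constraints to agreement.* Consider $M\ge m_0^2$ constraints, each on at most three bits, with each bit in at most $D$ constraints. Call two constraints adjacent if they share a bit. Each has at most $\Gamma=3D$ neighbours.

We distribute the constraints greedily over $m_0$ blocks. A block is *full* if it has at least $4M/m_0$ constraints. Two distinct blocks form a *saturated* pair if at least $10\Gamma^2M/m_0^2$ adjacencies join them. Put each new constraint into a block that is not full and is not in a saturated pair with the block of any neighbour already placed.

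Under this rule no block exceeds $5M/m_0$ constraints, so each block is in at most $m_0/(2\Gamma)$ saturated pairs. At most $m_0/4+m_0/2$ blocks are forbidden, and the process never gets stuck. At the end, two distinct blocks are joined by at most $10\Gamma^2M/m_0^2+\Gamma\le11\Gamma^2M/m_0^2$ adjacencies.

The blocks are the variables of an agreement instance. The labels of a block are the assignments to its at most $15M/m_0$ bits that satisfy its constraints. The matchings partition the complete graph, and $f_e$ records the bits shared by the two blocks, padded with zeros.

A satisfying assignment gives a satisfying labelling. Conversely, let a labelling violate a $\gamma'$-fraction of the edges. For every adjacency across a violated edge, delete one of its two constraints. At most $6\Gamma^2\gamma'M$ constraints are deleted, and the labels combine to an assignment satisfying all the others. So if every assignment violates at least $\gamma_0M$ constraints, the agreement instance is $\gamma_0/(54D^2)$-far.

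*Step 5: the pseudo-expectation.* We use the theorem of Grigoriev [7] and Schoenebeck [10]. For a sufficiently large constant $C$ there is an $\eta\in(0,1)$ such that, with probability tending to 1, a system of $M$ random parity equations, each on three of $M/C$ bits, has both of the following properties.

* Every assignment violates at least $M/3$ equations.
* There is a normalized linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $\eta M$ in the bits, taken modulo $u^2=u$, that is non-negative on squares. It vanishes on all multiples of the indicator that any given equation is violated.

Delete the equations containing a bit that occurs more than $D=900C$ times. By Markov's inequality each equation is deleted with probability at most $9C/D=1/100$. So with probability at least $9/10$, at most a tenth are deleted. We obtain arbitrarily large systems with bounded occurrence, with $\gamma_0=1/5$, and with the second property.

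Let $m_0$ be the least even integer that is at least $33t/\eta$. Apply Step 4 and then Step 1 to such a system. Call an assignment to the bits of one block *bad* if it violates an equation of that block. The functional vanishes on multiples of the indicator of a bad assignment. In particular, every block has a label. By (3), (7) and (8), for an absolute constant $\kappa>0$,

$$OPT\le\big(1-\kappa(1-\alpha)\sqrt{\Lambda/t}\big)V.$$

For each label $a$, substitute for $x_a$ the indicator polynomial of the assignment $a$, which has degree at most $15M/m_0$. For padding labels substitute 1. Put $y_a^k=x_a$ if $a$ is available in scenario $k$, put $y_a^k=0$ otherwise, and put $z_a^k=0$. Up to linear combinations of bad indicators,

$$\sum_{a\in\Sigma_u}x_a=1\qquad\text{and}\qquad\sum_{a\in\Sigma_u}\sigma_e(a)x_a=\sum_{a\in\Sigma_v}\sigma_e(a)x_a\quad(e=uv).$$

The second identity holds because both sides, summed over all local assignments, are the same function of the shared bits.

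Up to such combinations, every slack of (1c) is therefore zero, the objective is $V$, and the slack of (2) is a constant, which is non-negative by (6). The slacks of (1b) are $0/1$-valued and hence equal to their squares. So each product $q^2g_1\cdots g_j$ of degree at most $t$ has the same pseudo-expectation as a non-negative multiple of a square of degree at most $30tM/m_0\le\eta M-3$. This shows $SOS_t\ge V$. □

The same construction applies to arbitrary algorithms.

**Theorem 2.2** *Fix rational $0<\alpha<1<\beta$, a number $\gamma\in(0,1]$, an even $m_0\ge\Lambda$, and $0<\epsilon\le10^{-6}\gamma(1-\alpha)\sqrt{\Lambda/m_0}$. Suppose that a $(1-\epsilon)$-approximate first-stage set for $(\alpha,\beta)$-instances can be found in time $O(N^\nu)$, where $\nu\ge1$. Then satisfiable and $\gamma$-far agreement instances with $m_0$ variables and $n$ labels can be told apart in time $O(n^{2\nu+1})$.*

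**Proof:** After renaming the values of each $f_e$, we may assume $2^\ell\le2n$. The instance of Step 1 then has $O(n)$ items and $O(n)$ scenarios, and $N=O(n^2)$. Run the algorithm and compute $\Delta(X)$ for its output $X$.

If the agreement instance is satisfiable, then $\mathrm{val}(X)\ge(1-\epsilon)V$. By (7) and (3), $\Delta(X)\le216\sqrt3\cdot10^{-6}\gamma<\gamma/390$. If it is $\gamma$-far, (8) gives $\Delta(X)\ge\gamma/390$. □

Consider the hypothesis that, for some $\gamma,\sigma>0$ and all large even $m_0$, this gap problem has no $O(n^{\sigma m_0})$ algorithm. Taking $m_0$ as large as Theorem 2.2 allows then gives

$$\nu=\Omega\big((1-\alpha)^2\Lambda/\epsilon^2\big)$$

whenever $\epsilon/(1-\alpha)$ is below a constant depending only on the hypothesis.

The hypothesis follows from Gap-ETH in the bounded-occurrence form stated in [6], since Step 4 produces at most $m_02^{15M/m_0}$ labels. However, [4] reports recent claims that ETH, and with it Gap-ETH, is false. We have not examined those claims, and none of our four numbered results assumes either conjecture.

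We turn to the matching upper bounds, which hold for arbitrary prices.

**Proposition 2.3** *For every instance of the $TSKP$ and every $t\ge1600\Lambda$,*

$$SOS_t\le\big(1+352\sqrt{\Lambda/t}\big)\,OPT.$$

**Proof:** Fix $0<\delta\le1/10$ and numbers $U\in[OPT,2\,OPT]$ and $\bar G_k\in[G_k(\emptyset),2G_k(\emptyset)]$. Put

$$T=\lceil\Lambda/\delta^2\rceil,\qquad L=\Lambda U,\qquad\tau=L/T\le2\delta^2OPT.$$

Let $F=\{i:d_i\le\tau\}$, and call the other items *large*. The *critical variables* of scenario $k$ are the $y_i^k$ with $i$ large, and the $z_i^k$ with $i$ large and $\bar r_i>\delta\bar G_k$.

A *sample* is a sequence $R\in(F\cup\{*\})^T$. It defines $\hat x\in\mathbb R^F$ by $\hat x_i=(\tau/d_i)\,|\{j:R_j=i\}|$. A second sample $R'$ defines $\hat x'$ in the same way.

A *local solution* consists of the following.

* A random triple $(H,R,R')$, where $H$ is a set of at most $T$ large items. For each $j$, its law is invariant under swapping $R_j$ and $R'_j$.
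* For each $k$, a jointly distributed set $B$ of at most $2T$ critical variables. We call $(H,R,B)$ the *state* of scenario $k$.
* For each $k$ and each state, a fractional point $(x,y,z)$ satisfying (1b) and (1c) for scenario $k$. On large items, $x$ is the indicator of $H$. The critical variables form the indicator of $B$. On $F$ we have $x=\mathbb E[\hat x'\mid H,R,B]$.

Its value is $\mathcal V=\sum_kp^k\,\mathbb E[d\cdot y+\bar r\cdot z-o\cdot x]$.

*Step 1: a pseudo-expectation of degree at least $8T$ gives a local solution of equal value.* For every variable $u$, both $u$ and $1-u$ are sums of slacks. Hence monomials have non-negative pseudo-expectation, which cannot increase when a factor is added.

Suppose that setting a set $S$ of variables to 1 violates a packing inequality whose slack $g$ is a non-negative combination of our slacks. With $u_S$ their product, $0\le\tilde{\mathbb E}[u_Sg]\le-a\,\tilde{\mathbb E}[u_S]$ for some $a>0$. So $\tilde{\mathbb E}$ vanishes on all monomials containing $u_S$. Call these *null*.

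By (2), a product of more than $T$ variables $x_i$ with $i$ large is null, and so is a product of more than $T$ critical variables $y_i^k$. By (1c), a product of more than $1/\delta$ critical variables $z_i^k$ is null, because their rewards exceed $G_k(\emptyset)$. Hence a product of more than $2T$ critical variables of one scenario is null.

Define

$$P_H=\sum_{S\supseteq H,\ |S|\le T}(-1)^{|S\setminus H|}\prod_{i\in S}x_i ,$$

where $S$ ranges over sets of large items. On $0/1$ vectors with at most $T$ ones, this is the indicator of $H$. Modulo null monomials, therefore, $\sum_HP_H=1$, $P_H^2=P_H$, and $x_iP_H=\mathbf 1_{i\in H}P_H$ for large $i$. Define $P_B$ likewise from the critical variables, with $2T$ in place of $T$.

Put $q_i=d_ix_i/L$ for $i\in F$, $q_*=1-\sum_{i\in F}q_i$, and $q_R=\prod_jq_{R_j}$. Each factor is a non-negative combination of slacks and 1. Set

$$\Pr(H,R,R',B)=\tilde{\mathbb E}[P_HP_B\,q_Rq_{R'}] .$$

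To a state of positive probability attach the point $\tilde{\mathbb E}[P_HP_B\,q_R\,(x,y^k,z^k)]/\Pr(H,R,B)$.

Replacing $P_HP_B$ by its square shows that the probabilities are non-negative and the points feasible. It also shows that the numerator vanishes for states of probability zero. The identities above give the required integrality, the common law of $(H,R,R')$, and the value. Swap invariance is evident. Finally, $\mathbb E[\hat x_i'\mid H,R,B]=(\tau/d_i)\,T\,d_ix_i/L=x_i$.

*Step 2: the two samples nearly agree.* Let $\mathcal H\subseteq\prod_{i\in F}[0,d_i]$ be a fixed union of two chains in the coordinatewise order. In any local solution, the variable

$$Z=\sup_{h\in\mathcal H}\Big(|\langle\hat x-\hat x',h\rangle|-\delta\langle\hat x+\hat x',h\rangle\Big)^+$$

satisfies

$$\mathbb EZ\le4\tau/\delta. \tag{9}$$

It suffices to prove the bound $2\tau/\delta$ for one chain. A sample entry $i$ contributes $\tau h_i/d_i$ to its inner product, and an entry $*$ contributes 0. Give each of the $2T$ entries an independent uniform mark in $(0,1)$. Replace $h_i/d_i$ by the indicator that the mark is at most $h_i/d_i$. By Jensen's inequality this does not decrease $\mathbb EZ$. Call the indicators $I_j$ and $I_j'$.

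Now swap each pair of entries, with their marks, according to an independent uniform sign $b_j$. This preserves the law. The expression inside $Z$ becomes

$$\tau\Big|\sum_jb_j(I_j-I_j')\Big|-\tau\delta\sum_j(I_j+I_j').$$

Condition on everything except the signs. The sets $\{j:I_j=1\}$ are nested along the chain. So $\sum_jb_jI_j$ is the position $Y_a$ of one simple random walk at time $a=\sum_jI_j$, and the same holds for $I'$.

Since $\exp(\pm2\delta Y_a-2\delta^2a)$ are supermartingales, $\sup_a(|Y_a|-\delta a)$ exceeds $w>0$ with probability at most $2e^{-2\delta w}$. Its mean is thus at most $1/\delta$. Adding the two walks proves the claim.

*Step 3: one first-stage vector serves all scenarios.* Fix $k$ and write $w=\chi^k$. For $x\in[0,1]^F$, let $\phi_k(x,b)$ be the best fractional value of $d\cdot y+\bar r\cdot z$ on $F$ under (1b) and capacity $b$. By linear programming duality,

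$$\phi_k(x,b)=\min_{\lambda\ge0}\{\lambda b+\psi(x,\lambda)\},\qquad\psi(x,\lambda)=\sum_{i\in F}(\bar r_i-\lambda w_i)^++\langle x,g(\lambda)\rangle .$$

Here $g_i(\lambda)=(d_i-\lambda w_i)^+-(\bar r_i-\lambda w_i)^+$ lies in $[0,d_i]$ and is non-increasing in $\lambda$.

In each state, replace the non-critical $z_i$ of large items by a greedy integral packing of no greater weight. This loses at most one item's reward, hence at most $\delta\bar G_k$. We obtain a set $S$ of large items, of value $v(S)=d(S\cap H)+\bar r(S\setminus H)$, leaving capacity $b=c-w(S)$. From now on $x$ denotes the state's vector restricted to $F$. The second-stage value of the state is at most

$$v(S)+\delta\bar G_k+\phi_k(x,b). \tag{10}$$

Put $\tilde x=\mathbb E[\hat x'\mid H,R]=\mathbb E[x\mid H,R]$ and $\bar x=\mathbb E\tilde x$. Neither depends on $k$. Let $\rho=1+10\delta\le2$. Let $\lambda_0$ be an optimal multiplier for $\phi_k(\bar x,4c)$, which is deterministic. Let $\lambda$ be one for $\Phi=\phi_k(\tilde x,\rho b)$, which depends on the state.

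The vectors $|g(\mu)-g(\lambda_0)|$, for $\mu\ge0$, form two chains. Define $Z$ from them, and put $Z_1=\mathbb E[Z\mid H,R]$ and $Z_2=\mathbb E[Z\mid H,R,B]$. Conditional Jensen gives, simultaneously for all these vectors $h$,

$$|\langle\tilde x-\hat x,h\rangle|\le\delta\langle\tilde x+\hat x,h\rangle+Z_1,\qquad|\langle x-\hat x,h\rangle|\le\delta\langle x+\hat x,h\rangle+Z_2 .$$

As $\delta\le1/10$, these imply $\langle\hat x,h\rangle\le\frac{11}9\langle\tilde x,h\rangle+\frac{10}9Z_1$ and $\langle x,h\rangle\le\frac{11}9\langle\hat x,h\rangle+\frac{10}9Z_2$. Adding the two displayed inequalities and substituting gives

$$|\langle x-\tilde x,h\rangle|\le5\delta\langle\tilde x,h\rangle+2(Z_1+Z_2). \tag{11}$$

Take $h=|g(\lambda)-g(\lambda_0)|$ and $A=4\lambda_0c+\psi(\tilde x,\lambda_0)$. Since $\psi$ is affine in its first argument, $\mathbb EA=\phi_k(\bar x,4c)$. We have $\Phi=\lambda\rho b+\psi(\tilde x,\lambda)\le2\lambda_0c+\psi(\tilde x,\lambda_0)$. It follows that

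$$\psi(\tilde x,\lambda)-\psi(\tilde x,\lambda_0)\le2\lambda_0c\le A-\Phi,\qquad\psi(\tilde x,\lambda_0)-\psi(\tilde x,\lambda)\le A-\Phi+2\lambda b .$$

All terms of $\psi$ are non-increasing in the multiplier, so

$$\langle\tilde x,h\rangle\le|\psi(\tilde x,\lambda)-\psi(\tilde x,\lambda_0)|\le A-\Phi+2\lambda b.$$

Using (11) and $g(\lambda)-g(\lambda_0)=\pm h$, we obtain

$$
\begin{aligned}
\phi_k(x,b)&\le\lambda b+\psi(x,\lambda)=\Phi-10\delta\lambda b+\langle x-\tilde x,g(\lambda)\rangle\\
&\le\Phi+5\delta(A-\Phi)+\langle x-\tilde x,g(\lambda_0)\rangle+2(Z_1+Z_2).
\end{aligned}
$$

The last inner product has mean zero. By (9),

$$\mathbb E\,\phi_k(x,b)\le(1-5\delta)\,\mathbb E\,\phi_k(\tilde x,\rho b)+5\delta\,\phi_k(\bar x,4c)+16\tau/\delta. \tag{12}$$

For a vector of capacities $\mathbf b=(b_k)$, define

$$LP(\mathbf b)=\max_{x\in[0,1]^F}\Big\{\sum_kp^k\phi_k(x,b_k)-o\cdot x\Big\},$$

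and let $\mathbf c=(c,\dots,c)$. The function $LP$ is non-negative and monotone. Dividing a solution by $a\ge1$ shows $LP(a\mathbf b)\le a\,LP(\mathbf b)$.

Combine (10) and (12), and use $\sum_kp^k\bar G_k\le2\,OPT$. For each $(H,R)$ and each $k$, choose the state maximizing $v(S)+(1-5\delta)\phi_k(\tilde x,\rho b)$. Call its set $S_k$ and its capacity $b_k$. Since $(1-5\delta)\rho\le1+5\delta$, averaging shows that some $(H,R)$ satisfies

$$\mathcal V\le\sum_kp^kv(S_k)-o(H)+(1+5\delta)LP(\mathbf b)+20\delta\,LP(\mathbf c)+\frac{16\tau}\delta+2\delta\,OPT. \tag{13}$$

*Step 4: rounding the items of $F$.* We claim that for every $\mathbf b$, some integral solution on $F$ with capacities $\mathbf b$ has value at least

$$(1-\delta)LP(\mathbf b)-\tau/\delta. \tag{14}$$

Let $(x,y^k,z^k)$ be an optimal fractional solution multiplied by $1-\delta$. Draw independent uniform numbers $\upsilon_i\in(0,1)$, and select $i$ if $\upsilon_i<x_i$. In scenario $k$, tentatively keep $i$ if $\upsilon_i<y_i^k$, and tentatively add it if $\upsilon_i>1-z_i^k$. The expected tentative objective is $(1-\delta)LP(\mathbf b)$.

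Fix $k$. Let $v_i\in\{0,\bar r_i,d_i\}$ be the tentative value of item $i$, and put $Q(\mu)=\sum_iw_i\mathbf 1\{v_i>\mu w_i\}$. The fractional greedy packing of the tentative items loses exactly $\int_0^\infty(Q(\mu)-b_k)^+d\mu$. Dropping its fractional item loses at most $\tau$ more.

If $b_k=0$, then $Q=0$. Otherwise $\mathbb EQ\le(1-\delta)b_k$, so $(Q-b_k)^+\le(Q-\mathbb EQ)^2/(4\delta b_k)$. By independence,

$$\int_0^\infty\mathrm{Var}\,Q(\mu)\,d\mu\le\sum_iw_i\,\mathbb Ev_i\le\tau b_k .$$

The expected loss is at most $\tau/(4\delta)+\tau\le\tau/\delta$, which proves (14).

Taking $\mathbf b=\mathbf c$ in (14) shows $LP(\mathbf c)\le2\,OPT$. Now join the solution from (14) to $H$ and the sets $S_k$ in (13). The result is feasible for the $TSKP$, with value at least

$$\mathcal V-26\delta\,LP(\mathbf c)-17\tau/\delta-2\delta\,OPT\ \ge\ \mathcal V-88\delta\,OPT. \tag{15}$$

Finally take $\delta=4\sqrt{\Lambda/t}$. Then $\delta\le1/10$ and $8T\le t$, so Step 1 and (15) prove the proposition. □

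**Proposition 2.4** *For every rational $\epsilon\in(0,1)$, a solution of the $TSKP$ of value at least $(1-\epsilon)OPT$ can be computed deterministically in time $N^{O(\Lambda/\epsilon^2)}$.*

**Proof:** Put $\delta=\epsilon/88$. The standard greedy bound for the knapsack problem gives the numbers $\bar G_k$. The $1/n$-approximation of [9, Proposition 2.3] gives $O(\log n)$ candidates for $U$, one of which is valid. We try them all.

Local solutions are described by a linear program of size $N^{O(T)}$. Its variables are the probabilities of the tuples $(H,R,R',B)$ for each scenario, and the points $(x,y,z)$ multiplied by the probabilities of their states. By (2), evaluation at an optimal solution is a pseudo-expectation. So for a valid $U$, Step 1 of the preceding proof shows that this program has value at least $OPT$.

Solve the program. For every $(H,R)$ of positive probability, compute the sets $S_k$ as in Step 3 and round as in Step 4. The quadratic lower estimate used in Step 4 is a sum of terms that each depend on at most two of the $\upsilon_i$. Each $\upsilon_i$ matters only through one of at most $2K+2$ intervals. The method of conditional expectations therefore attains (14) deterministically in polynomial time. By (15), the best solution found has value at least $(1-\epsilon)OPT$. □

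Our bounds leave open the exact dependence on $1-\alpha$ as $\alpha\to1$. The running-time lower bound must weaken in that limit, since the empty first stage already has ratio $\alpha$ [9, Proposition 2.2].
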